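\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,parskip}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb{E}}
\def\df{\mathcal{D}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Limits of the iid Approximation for Subsampled Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inference with random forests becomes simple when the trees can be treated as an iid sample. Coleman, Peng and Mentch justify this for $B$ trees grown on subsamples of size $k$ from $n$ observations when $B=o(\sqrt n/k)$. We determine how far that range extends, measuring the error by the total variation distance between the tree predictions and independent copies of them. For regression trees with bounded leaf size, the answer depends on whether a leaf holds one observation or several. Up to logarithmic factors, the threshold is $\sqrt{n/k}$ trees with one observation per leaf and $n/k$ trees with at least two. Both thresholds hold for every axis-parallel splitting rule, including CART. They assume a fixed dimension and test set, a covariate density bounded above and below, and a light-tailed response with bounded conditional density. For learners with at most $M$ possible outputs, we find the worst-case distance up to absolute constants for all $n,k,B,M$. Fully grown CART with a single covariate attains this order, and shows that the original range cannot be enlarged if the test set is unrestricted.
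\end{abstract}

\section{Introduction}

Random forests \citep{Breiman} are now asked to supply p-values as well as predictions. The main obstacle is that all trees are grown from the same data, and their dependence is expensive to estimate. \citet{CPW} avoid the estimation by exchanging trees between two forests in a permutation test. Their theory rests on an iid approximation: if the subsamples are small enough and few enough, the trees behave as though each had its own dataset. The purpose of this paper is to find out how many trees that approximation can support.

Let $\bm T_1,\dots,\bm T_B$ be the vectors of predictions made at $N_t$ test points by trees grown on random subsamples of size $k$ from $n$ iid observations. Writing $\mathcal L$ for law, we study
\[
\Delta=\TV\big(\mathcal L(\bm T_1,\dots,\bm T_B),\ \mathcal L(\bm T_1)^{\otimes B}\big).
\]
This is the largest error made by computing a probability as if the trees were independent. Trees on disjoint subsamples are independent, so a union bound gives
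\begin{equation}\label{birthday}
\Delta\le\binom B2\frac{k^2}{n}.
\end{equation}
Lemma 1 of \citet{CPW} uses this disjointness, and its conditions amount to $B^2k^2/n\to0$. The authors expect these conditions to be much stronger than their test requires. Their main simulations take $k=n^{0.6}$, a rate at which the conditions fail even for two trees.

We show that \eqref{birthday} has the right order for CART when the test set may grow. For a fixed test set and bounded leaves it is far from the truth. Under regularity conditions on the data, the approximation lasts until about $\sqrt{n/k}$ trees if leaves hold one observation. Requiring two observations per leaf squares that number.

\subsection{Sampling With and Without Replacement}

When $k=1$, our question is a form of the comparison between sampling with and without replacement. The bounds of \citet{Stam} and \citet{DF} show that the two are close when $B\ll\sqrt n$, or when $B\ll n/\sqrt M$ and the draws take $M$ values. \citet{GG} prove matching lower bounds from the moments of the number of ties, an idea we borrow. \citet{HNa,HNb} show that observing each draw through noise can extend the range to $B\ll n$. Our Proposition \ref{prop:dom} is in that spirit, except that each output depends on several observations and the noise comes from data that other trees also use.

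A related literature restricts the memory of the observer. \citet{Dinur} bounds the resulting total variation distance up to logarithmic factors, and \citet{SOS} bound the Kullback--Leibler divergence. From the latter we take the idea of controlling posterior inclusion probabilities by entropy. A logarithmic saving like the one in Theorem \ref{thm:finite} appears there, and in the one-way communication cost of sparse set disjointness \citep{DKS}.

\subsection{Related Work on Random Forests}

Distributional theory for forests has concentrated on the average of the trees. Central limit theorems are due to \citet{MH}, \citet{WA} and \citet{PCM}. The last of these papers observes that, under moment conditions, $B=o(n/k)$ suffices for normality. Such results do not control the joint law of the trees. Indeed, with singleton leaves that law can be nearly singular to the product law well inside this range.

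The closest result on joint laws that we know of is by \citet{Blanc}. He bounds the mutual information between the data and $B$ subsampled outputs with $M$ values by $4Bk(M-1)/n$. Together with Han's inequality, this gives $\Delta=O(Bk\sqrt M/n)$. We therefore do not count that term of Theorem \ref{thm:finite} as new. It gives no information about continuous predictions. For those we also use the fact that a small leaf contains only potential nearest neighbors of the test point \citep{LJ}.

Section \ref{sec:overview} fixes notation and summarizes the thresholds. Section \ref{sec:theory} develops the results, and Section \ref{sec:disc} discusses what remains open. Technical proofs are in Appendix \ref{app}.

\section{Overview of the Thresholds}\label{sec:overview}

The data $\df_n=\{Z_1,\dots,Z_n\}$ are iid, with $Z_i=(\bm X_i,Y_i)$. The subsamples $S_1,\dots,S_B$ are independent uniform $k$-subsets of $\{1,\dots,n\}$, drawn independently of the data. A \emph{learner} is a measurable function of a subsample, presented in random order, and of auxiliary randomness drawn afresh for each tree. Its output on $S_b$ is $\bm T_b$. Test points are deterministic. Throughout, $1\le k\le n$, $B\ge2$, and
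\[
R=n/k,\qquad \rho=Bk/n.
\]
The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

Table \ref{tab} lists the number of trees at which the approximation breaks down. The first two rows are worst cases over learners and distributions, and are exact in order. The last two hold for each individual splitting rule, up to powers of $\log n$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Learner & Threshold for $B$\\
\hline
Unrestricted & $\sqrt n/k$\\
At most $M$ possible outputs & $\max\{R/\sqrt M,\ \sqrt{R\log R/\log M},\ \sqrt n/k\}$\\
Regression tree, one point per leaf & $\sqrt{n/k}$\\
Regression tree, $2$ to $\ell$ points per leaf & $n/k$\\
\hline
\end{tabular}
\caption{Thresholds as $R\to\infty$. The last two rows assume Conditions \ref{cond:data} and \ref{cond:tree}, with the dimension, $\ell$ and $N_t$ fixed.}\label{tab}
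\end{table}

The reason for the last two rows is as follows. Up to logarithms, only $R$ observations can plausibly share a leaf with a test point. Once $B\gg\sqrt R$, different trees begin to use the same ones. With singleton leaves this produces a visible tie. With larger leaves, the other responses blur the shared one, and the affected trees cannot be picked out from the rest. The overlaps then stay undetectable until $B$ is of about the same size as $R$.

\section{Theoretical Justification}\label{sec:theory}

We first treat learners with finitely many outputs, and then learners whose output is not pinned down by any one observation. A regression tree combines the two: it makes a discrete choice of leaf and averages the responses in it.

\subsection{Finite-Valued Learners}

A classification tree with $q$ classes has at most $q^{N_t}$ possible prediction vectors. Our first bound is useful when this number is small. We allow unequal subsample sizes because Section \ref{sec:trees} needs them.

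\begin{lemma}\label{lem:kl}
Suppose the $b$th output is computed by its own learner from a subsample of size $k_b$, and takes at most $M$ values. Then
\[
\KL\Big(\mathcal L(\bm T_1,\dots,\bm T_B)\,\Big\|\,\bigotimes_b\mathcal L(\bm T_b)\Big)\le(M-1)\sum_{a<b}\frac{k_ak_b}{n^2}.
\]
In particular, a single learner with $M$ outputs has $\Delta\le\rho\sqrt M/2$.
\end{lemma}

When $M$ is large, its logarithm becomes the relevant quantity.

\begin{lemma}\label{lem:entropy}
A learner with at most $M\ge2$ outputs has
\[
\Delta\le C\,\frac kn\,\frac{B^2\log M}{\log(B^2\log M)}.
\]
\end{lemma}

Both bounds are attained by a familiar algorithm. Let there be one covariate, uniform on $[0,1]$, and let $Y$ be independent of it and uniform on $\{1,\dots,q\}$. Grow CART until every node is pure, cutting midway between adjacent observations. The tree then predicts the response of the nearest observation in its subsample.

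\begin{prop}\label{prop:cart}
There is an absolute integer $D\ge2$ such that these trees satisfy the following.
\begin{enumerate}
\item[(i)] With one test point, $2\le q\le B^2$ and $B\sqrt q\le4R$, we have $\Delta\ge cB\sqrt q/R$.
\item[(ii)] With the $t\le k$ test points $x_j=(j-\frac12)/k$, $1\le j\le t$, and $q\ge DB^2t^2$, we have $\Delta\ge c\min\{1,B^2t/R\}$.
\end{enumerate}
\end{prop}

Taking $t=k$ in (ii) shows that \eqref{birthday} cannot be improved in general. Optimizing over $q$ and $t$ gives the full answer.

\begin{theorem}\label{thm:finite}
Let $\Delta^*$ be the supremum of $\Delta$ over all data distributions and all learners with at most $M$ outputs. For all $1\le k\le n$ and $B,M\ge2$, we have $c\psi\le\Delta^*\le C\psi$, where
\[
\psi=\min\left\{1,\ \frac knB\sqrt M,\ \frac kn\,\frac{B^2\log M}{\log(B^2\log M)},\ \frac{B^2k^2}{n}\right\}.
\]
The lower bound is attained by fully grown CART with one covariate and at most $k$ test points.
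\end{theorem}

\begin{proof}
The upper bound follows from \eqref{birthday} and the two lemmas.

For the lower bound, first suppose $M<DB^2$. Put $g(b)=b\min\{\sqrt M,b\}$, so that $g(2)\le4$ and $g(b+1)\le\frac94g(b)$ for $b\ge2$. The largest $b\in\{2,\dots,B\}$ with $g(b)\le4R$ thus satisfies $g(b)\ge\min\{g(B),R\}$. Apply Proposition \ref{prop:cart}(i) to the first $b$ trees with $q=\min\{M,b^2\}$. Discarding trees cannot increase $\Delta$, and $g(B)\ge B\sqrt{M/D}$, so $\Delta\ge c\psi$.

If $M\ge DB^2$, let $t\le k$ be the largest positive integer with $(DB^2t^2)^t\le M$, and apply part (ii) with $q=DB^2t^2$. This suffices when $t=k$. Otherwise, maximality and $t\le\log M$ give
\[
\log M<(t+1)\log\big(DB^2(t+1)^2\big)\le Ct\log(B^2\log M),
\]
and again $\Delta\ge c\psi$.
\end{proof}

\begin{remark}
For $x\ge e$ and $R\to\infty$, we have $x/\log x=o(R)$ exactly when $x=o(R\log R)$. Taking $x=B^2\log M$ gives the second row of Table \ref{tab}.
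\end{remark}

\subsection{Hiding Overlaps Among Independent Trees}

The next lemma says that a small group of dependent outputs is hard to find among independent ones, provided that its marginals are correct and its joint density is not too concentrated.

\begin{lemma}\label{lem:plant}
Let $f$ be a density with respect to a probability measure $\nu$, and let $K\ge1$. Suppose $(V_1,\dots,V_s)$ has all marginal densities equal to $f$, and has a joint density $g$ with respect to $\nu^{\otimes s}$ satisfying
\begin{equation}\label{eq:dom}
g(t_1,\dots,t_s)\le K^{s-1}\min_jf(t_j).
\end{equation}
Append $m-s$ independent draws from $f$, and shuffle all $m$ values uniformly. The result is within $2s^3K^{s-1}/m$ in total variation of $m$ independent draws from $f$.
\end{lemma}

When $Bk^2/n$ is small, overlapping subsamples form small clusters and most trees belong to none. Applying the lemma to each cluster removes a factor of $B$ from \eqref{birthday}.

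\begin{prop}\label{prop:dom}
Suppose there are a probability measure $\nu$ and a number $K\ge1$ such that, conditionally on any one observation in its subsample, the output of the learner almost surely has law at most $K\nu$. Then $\Delta\le CKBk^2/n$.
\end{prop}

\subsection{Results for Regression Trees}\label{sec:trees}

In this subsection, in the next, and in their proofs, $n\ge3$ and constants may depend on $N_t$ and on the parameters $p,\kappa,\ell$ below. They do not depend on the splitting rule or on the positions of the test points in $[0,1]^p$.

\begin{condition}\label{cond:data}
The covariate $\bm X$ has a density on $[0,1]^p$ lying between $1/\kappa$ and $\kappa$. Given $\bm X$, the response has a Lebesgue density bounded by $\kappa$. Finally, $\E e^{|Y|/\kappa}\le\kappa$.
\end{condition}

\begin{condition}\label{cond:tree}
The tree designates at least $k/2$ points of its subsample as estimation points, without looking at the data. It partitions $[0,1]^p$ into axis-parallel boxes, called leaves, by any rule using the subsample and its auxiliary randomness. It predicts by averaging the responses of the estimation points in a leaf. For Lebesgue-almost every subsample, each leaf containing a test point holds between $1$ and $\ell$ estimation points.
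\end{condition}

The response assumptions hold for any bounded regression function with independent Gaussian noise. Condition \ref{cond:tree} requires neither honesty nor balanced splits. In CART, every point is an estimation point. If CART has minimum leaf size $\ell_0\le k$ and splits for as long as possible, its leaves hold between $\ell_0$ and $2\ell_0-1$ points, whatever the value of \texttt{mtry}.

Only a small part of the data can reach the leaves that contain test points, which we call test leaves.

\begin{lemma}\label{lem:local}
Assume Condition \ref{cond:tree}, the covariate assumption of Condition \ref{cond:data}, and that $(\bm X,Y)$ has a Lebesgue density. There are a set $G\subseteq[0,1]^p$ with $P(\bm X\in G)\ge1/k$ and a positive integer $r\le C\log^pn$ with the following properties. Put $\Gamma=\{i:\bm X_i\in G\}$. Call tree $b$ \emph{local} if $|S_b\cap\Gamma|\le r$ and all estimation points in its test leaves belong to $\Gamma$. Then
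\[
P(\text{tree $b$ is not local})\le Cn^{-4},\qquad P(|\Gamma|>rR)\le n^{-4}.
\]
\end{lemma}

Observations outside $\Gamma$ affect a local tree only through its choice among polylogarithmically many sets of points to average. Lemma \ref{lem:kl} lets us replace them with fresh data. What remains is a learner with at most $r$ inputs, and for such a learner the factor $k^2$ in Proposition \ref{prop:dom} costs only logarithms. This leads to our main result.

\begin{theorem}\label{thm:reg}
Assume Conditions \ref{cond:data} and \ref{cond:tree}.
\begin{enumerate}
\item[(i)] We have $\Delta\le C(B^2k/n)\log^Cn$. If $B\ge C(n/k)\log^pn$, then $\Delta\ge1-C/n$.
\item[(ii)] If every test leaf holds exactly one estimation point, then
\[
\Delta\ge1-\exp\Big(-\frac{B^2k}{Cn\log^pn}\Big)-\frac Cn.
\]
\item[(iii)] If every test leaf holds at least two estimation points, then
\[
\Delta\le C\,\frac{Bk}{n}\log^Cn.
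\]
\end{enumerate}
The leaf-size assumptions are understood to hold for Lebesgue-almost every subsample.
\end{theorem}

\begin{corollary}
Assume Conditions \ref{cond:data} and \ref{cond:tree} with $p,\kappa,\ell,N_t$ fixed. Let $k=\lceil n^\beta\rceil$ and $B=\lceil n^a\rceil$, where $0<\beta<1$ and $a>0$. Put $a^*=(1-\beta)/2$ in case (ii) and $a^*=1-\beta$ in case (iii). Then $\Delta\to0$ if $a<a^*$, and $\Delta\to1$ if $a>a^*$.
\end{corollary}

\begin{remark}
At $k=n^{0.6}$, where \eqref{birthday} says nothing, the thresholds are $n^{0.2}$ and $n^{0.4}$ trees. Proposition 1 of \citet{CPW} concerns singleton leaves. Up to logarithms, these are the least favorable bounded leaves for the iid approximation.
\end{remark}

\subsection{Consequence for Permutation Tests}

A total variation bound applies to every statistic of the predictions at once, so no linearization of the test statistic is needed.

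\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:reg}(iii), suppose $Y$ is independent of a group of covariates $\bm X_{\mathcal S}$ given the others, $\bm X_{-\mathcal S}$. Grow a second forest of $B$ trees after redrawing $\bm X_{\mathcal S}$, independently in each row, from its conditional law given $\bm X_{-\mathcal S}$. For any statistic of the $2B$ prediction vectors, the permutation p-value $\tilde p$ obtained by exchanging trees satisfies
\[
P(\tilde p\le\alpha)\le\alpha+C(Bk/n)\log^Cn.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

The range $B=o(\sqrt n/k)$ is the best possible for an iid approximation that covers every learner and test set. For regression trees with bounded leaves and a fixed test set, under our conditions, the range is much larger. Its exponent is decided by the leaf size and does not depend on how splits are chosen.

Theorem \ref{thm:reg} leaves logarithmic gaps, and their powers grow with $p$, $\ell$ and $N_t$. It should be read as a statement about rates rather than as a rule for choosing $B$ in a small dataset. For rules that mix singleton and larger leaves, it shows only that the threshold lies between the two values. Its lower bounds use exact ties and exact linear relations, whereas rounded predictions fall under Theorem \ref{thm:finite}. Finally, a particular test may remain valid after the trees cease to be jointly independent. Our lower bounds mark the point beyond which its justification must use the form of the statistic.

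\appendix
\section{Proofs of Technical Results}\label{app}

Write $W_b=(\bm T_1,\dots,\bm T_b)$. We begin with the two upper bounds for finite-valued learners. The first uses the standard maximal correlation argument based on the Hoeffding decomposition \citep{ES,DKSh}.

\begin{proof}[Proof of Lemma \ref{lem:kl}]
Let $\omega$ be independent of the data, and let it determine an index set $A$ with $P(i\in A)\le\theta$ for all $i$. Let $V$ be a centered, square-integrable function of $\omega$ and $(Z_i)_{i\in A}$. For fixed $\omega$, take its Hoeffding decomposition $V=\sum_JV_J$. Here $V_J=0$ unless $J\subseteq A$. Averaging over $\omega$ gives the decomposition of $\E(V\mid\df_n)$, so by Cauchy--Schwarz
\begin{equation}\label{eq:contract}
\E\big[\E(V\mid\df_n)^2\big]=\sum_{J\ne\emptyset}\E(\E_\omega V_J)^2\le\sum_{J\ne\emptyset}P(J\subseteq A)\,\E V_J^2\le\theta\,\E V^2.
\end{equation}
Now let $V$ be a centered function of $\bm T_b$ with variance one, and put $V'=\E(V\mid W_{b-1})$. Inequality \eqref{eq:contract} applies to $V$ with $\theta=k_b/n$, and to $V'$ with $\theta'=\sum_{a<b}k_a/n$. Since $V$ and $V'$ are independent given the data,
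\[
\E V'^2=\E VV'=\E\big[\E(V\mid\df_n)\,\E(V'\mid\df_n)\big]\le(\theta\theta'\,\E V'^2)^{1/2}.
\]
Thus $\E V'^2\le\theta\theta'$. Sum over an orthonormal basis of the centered functions of $\bm T_b$. This shows that the $\chi^2$ divergence of $\mathcal L(\bm T_b,W_{b-1})$ from the product of its marginals is at most $(M-1)\theta\theta'$. The inequality $\KL\le\chi^2$ and the chain rule give the first claim, and Pinsker's inequality gives the second.
\end{proof}

The second bound uses a chain rule for Huber's loss, analogous to that of \citet{Jayram} for Hellinger distance.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Put $H=B\log M$. We prove that for every $\Lambda\ge1$,
\begin{equation}\label{eq:Lambda}
\Delta\le2\rho\Lambda+\frac{8\rho H}{\log(1+\Lambda)}.
\end{equation}
The lemma follows on taking $\Lambda=(BH)^{1/4}$, because $H\ge(BH\log2)^{1/2}$ and hence $\Lambda\le CH/\log(BH)$. We may assume $\tau:=2\rho\Lambda\le1$, since \eqref{eq:Lambda} is otherwise trivial.

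Let $\phi(y)=(y-1)^2/(2\tau)$ for $|y-1|\le\tau$, and $\phi(y)=|y-1|-\tau/2$ otherwise. For $L\ge0$ and $\xi\ge-1$,
\begin{equation}\label{eq:huber}
\phi(L(1+\xi))-\phi(L)-\phi'(L)L\xi\le2L|\xi|\min\{1,|\xi|/\tau\}.
\end{equation}
Indeed, the left side is $\tau^{-1}\int|L(1+\xi)-y|\,dy$, integrated over the part of $[1-\tau,1+\tau]$ between $L$ and $L(1+\xi)$. The integrand is at most $L|\xi|$. If the interval of integration is $[y_1,y_2]$, its length is at most $2\tau$ and also at most $|\xi|y_2\le2|\xi|$.

Fix the data. Let $P$ describe independent subsamples, and let $Q$ describe uniformly chosen disjoint subsamples, which exist because $\rho\le1/2$. Then $Q\ll P$. Averaged over the data, $Q$ gives independent trees. By convexity it is enough to bound the distance between the two laws of $W_B$.

For $b\ge2$, list $S_b$ in random order as $I_1,\dots,I_k$. Let $L_j$ be the likelihood ratio, $Q$ to $P$, of $(W_{b-1},I_1,\dots,I_j)$. Put
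\[
U=\bigcup_{a<b}S_a,\qquad n'=n-j+1\ge n/2,\qquad \epsilon=(b-1)k/n'\le\rho.
\]
For each of the $n'$ indices not yet listed, let $\pi_i=Q(i\in U\mid W_{b-1},I_1,\dots,I_{j-1})$. These sum to $n'\epsilon$. Under $Q$, the index $I_j$ is uniform on the unlisted indices outside $U$. Hence
\[
L_j=L_{j-1}(1+\xi_{I_j}),\qquad \xi_i=\frac{\epsilon-\pi_i}{1-\epsilon},\qquad\sum_i\xi_i=0.
\]
By \eqref{eq:huber},
\begin{equation}\label{eq:step}
\E_P\phi(L_j)-\E_P\phi(L_{j-1})\le\frac2{n'}\,\E_Q\sum_i|\xi_i|\min\{1,|\xi_i|/\tau\}.
\end{equation}

Write $x=\pi_i/\epsilon$ and $z=|x-1|$. We have $z\log(1+z)\le2(x\log x-x+1)$. For $x\ge1$ this is the inequality $\log(1+z)\ge2z/(2+z)$, and for $x\le1$ the right side is at least $z^2$. By concavity of the logarithm, the $i$th summand in \eqref{eq:step} is therefore at most
\[
2\epsilon z\min\{1,z/\Lambda\}\le\frac{2\epsilon z\log(1+z)}{\log(1+\Lambda)}\le\frac{4\epsilon(x\log x-x+1)}{\log(1+\Lambda)}.
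\]
These bounds sum to $4\sum_i\pi_i\log(\pi_i/\epsilon)/\log(1+\Lambda)$.

Under $Q$, the law of $U$ given only $I_1,\dots,I_{j-1}$ is the uniform law $\mu$ on $(b-1)k$-subsets of the unlisted indices. Maclaurin's inequality gives $\E_\mu\prod_{i\in U}(\pi_i/\epsilon)\le1$. By the variational formula for $\KL$, the sum $\sum_i\pi_i\log(\pi_i/\epsilon)$ is thus at most the divergence of the posterior law of $U$ from $\mu$. The expectation of this divergence is the conditional mutual information between $U$ and $W_{b-1}$, which is at most $H$.

Each increment \eqref{eq:step} is consequently at most $16H/(n\log(1+\Lambda))$. The same random map produces $W_b$ from $(W_{b-1},I_1,\dots,I_k)$ under both laws. By Jensen's inequality, applying it cannot increase the expectation of $\phi$ of the likelihood ratio. The laws of $W_1$ agree, so the likelihood ratio $L$ of $W_B$ satisfies $\E_P\phi(L)\le16\rho H/\log(1+\Lambda)$. Since $|L-1|\le\phi(L)+\tau/2$, we obtain \eqref{eq:Lambda}.
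\end{proof}

We turn to the examples. Now $P$ is the law of the forest, and $Q$ is its law when every tree receives fresh data.

\begin{proof}[Proof of Proposition \ref{prop:cart}]
(i) Rank the observations by distance from the test point. The ranks of the observations used by the trees are iid and independent of the responses. Their probabilities $w_i$ are at most $1/R$, and their mean is $(n+1)/(k+1)\le R$. At least half the mass thus lies on the first $2R$ ranks, so $\sum_iw_i^2\ge1/(8R)$. Put
\[
V=\sum_{a<b}e(T_a,T_b),\qquad e(y,y')=I(y=y')-1/q.
\]
Then $\E_QV=0$, while $\E_PV=\binom B2(1-1/q)\sum_iw_i^2\ge cB^2/R$.

We claim that $\E V^4\le C\sigma^4$ under both laws, where $\sigma=B/\sqrt q\ge1$. A term in the expansion of $V^4$ is a multigraph with four edges on $v\le8$ trees, and there are at most $CB^v$ terms with a given $v$. Merge the trees that use the same observation. A given merging into $u$ vertices has probability at most $R^{-(v-u)}$, and under $Q$ no merging occurs. The merged vertices carry independent uniform responses.

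If a merged vertex has degree one, with loops counted twice, the conditional expectation of the term is zero. We may thus assume $u\le4$. Suppose the merged graph has $d$ components. Each contains an original edge, so $d\le v/2$. Since $|e|\le1$ and $\E|e(y,Y)|\le2/q$, keeping only a spanning forest bounds the conditional expectation in absolute value by $(2/q)^{u-d}$. Using $1/R\le4/(B\sqrt q)$, the total contribution of this kind of term is at most
\[
CB^vR^{-(v-u)}q^{-(u-d)}\le C\sigma^uq^{d-v/2}\le C\sigma^4.
\]
This proves the claim.

By Lemma \ref{lem:kl}, $h^2:=\sum(\sqrt P-\sqrt Q)^2\le\KL(P\|Q)\le B^2q/R^2$, where the sum is over values of $W_B$. Two applications of Cauchy--Schwarz give
\[
(\E_PV-\E_QV)^2\le2\Delta\sum V^2|P-Q|\le2\Delta\,h\,(2\E_PV^4+2\E_QV^4)^{1/2}.
\]
Hence $\Delta\ge c(B^2/R)^2/(h\sigma^2)\ge cB\sqrt q/R$.

(ii) Let $\lambda=\binom B2t/R$. Let $A$ be the event that two different trees use the same observation, at the same or different test points. We first show that $P(A)\ge c\min\{1,\lambda\}$.

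Let $V$ count the triples $(a,b,j)$, with $a<b$ and $j\le t$, for which $S_a$ and $S_b$ each have exactly one observation in $((j-1)/k,j/k)$ and it is the same one. That observation is nearest to $x_j$ in both subsamples, so $V>0$ implies $A$. Moreover
\[
\E V\ge\binom B2t\cdot nR^{-2}\cdot\frac1k\Big(1-\frac1k\Big)^{2k-2}\ge e^{-2}\lambda.
\]
If $m_i\sim\mathrm{Bin}(B,1/R)$ counts the subsamples containing $i$, then $V\le\sum_iV_i$ with $V_i=I(X_i\le t/k)\binom{m_i}2$. Here $\sum_i\E V_i=\lambda$. Two given indices lie in a subsample with probability at most $R^{-2}$, so $\E V_iV_{i'}\le\E V_i\,\E V_{i'}$ for $i\ne i'$. The identity $\binom m2^2=\binom m2+6\binom m3+6\binom m4$ gives $\E V_i^2\le(1+B/R)^2\E V_i$. As $(B/R)^2\le4\lambda$, we get $\E V^2\le2\lambda+9\lambda^2$. The bound on $P(A)$ follows from $P(V>0)\ge(\E V)^2/\E V^2$.

Let $\Pi_b$ record which consecutive test points share a nearest neighbor in $S_b$. This is a learner with at most $2^t$ outputs. By Lemma \ref{lem:entropy}, the laws of $\Pi=(\Pi_b)_b$ under $P$ and $Q$ are within $C\min\{1,\lambda\}$ of each other.

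Let $E$ be the event that two different trees predict a common value, again at any test points. Then $A\subseteq E$. Off $A$, the probability of $E$ given the covariates and subsamples is a function $\theta(\Pi)\le\binom B2t^2/q\le1/D$. The same function applies under $Q$. Therefore
\[
P(E)-Q(E)\ge(1-1/D)P(A)+\E_P\theta-\E_Q\theta\ge(c/2-C/D)\min\{1,\lambda\}.
\]
A sufficiently large absolute $D$ completes the proof.
\end{proof}

Next we show that small clusters of overlapping trees can be hidden.

\begin{proof}[Proof of Lemma \ref{lem:plant}]
Expectations and norms refer to independent draws $t_1,\dots,t_m$ from $f$. Let $L=g/f^{\otimes s}$, which is a valid likelihood ratio by \eqref{eq:dom}. The shuffled vector has likelihood ratio $U(L)$, the average of $L(t_{i_1},\dots,t_{i_s})$ over tuples of distinct indices. Put $\eta=s^2/m$ and
\[
L'=L\cdot I\big(f(t_j)\ge\eta\text{ for all }j\le s\big).
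\]
Since $\nu$ is a probability measure, $P(f(V_j)<\eta)\le\eta$. Hence $\E(L-L')\le s\eta$.

Let $L'_J$, $J\subseteq\{1,\dots,s\}$, be the Hoeffding components of $L'$. The marginals are correct, so $0\le\E(L'\mid t_j)\le1$ and
\[
\|L'_{\{j\}}\|^2\le\E\big(1-\E(L'\mid t_j)\big)^2\le s\eta.
\]
For $|J|=d\ge2$, the marginal density $g_J$ is at most $K^{s-1}f(t_j)$ for every $j\in J$. Using this for two different indices gives
\[
\|L'_J\|^2\le\int\frac{g_J^2}{\prod_{j\in J}f(t_j)}\prod_{j\in J}I(f(t_j)\ge\eta)\,d\nu^{\otimes d}\le K^{2(s-1)}\eta^{2-d}.
\]
A degenerate U-statistic of order $d$ with kernel $L'_J$ has variance at most $\|L'_J\|^2/\binom md$, and different orders are orthogonal. Also $\binom sd^2/\binom md\le\eta^d/d!$. Thus
\[
\Var\,U(L')\le\sum_{d=1}^s\frac{\eta^d}{d!}\max_{|J|=d}\|L'_J\|^2\le(s+K^{2(s-1)})\eta^2.
\]
It follows that $\E|U(L)-1|\le2s\eta+(\Var\,U(L'))^{1/2}\le4sK^{s-1}\eta$. The total variation distance is half of the left side.
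\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
Put $\lambda=Bk^2/n$. We may assume $K\lambda\le1/6$. Form the bipartite graph that joins each tree to the observations in its subsample. The expected number of cycles through $j\ge2$ trees is at most $B^jn^j(k/n)^{2j}=\lambda^j$. So the graph is acyclic except with probability $\lambda$. The expected number of trees that overlap another is at most $B\lambda$. So, except with probability $2\lambda$, at least $B/2$ trees overlap no other. Call these trees isolated.

Condition on subsamples with both properties. Different components give independent outputs, and each output has the same marginal density $f$ with respect to $\nu$. Consider a component with $s\ge2$ trees. Starting from any one of them, list the trees so that each overlaps an earlier one. As there is no cycle, each new tree shares exactly one observation with all the earlier trees together. Given their data and randomness, its output therefore has law at most $K\nu$. The starting tree was arbitrary, so the component satisfies \eqref{eq:dom}.

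Unconditionally the trees are exchangeable, so we may shuffle their outputs without changing $\Delta$. Replace the components with $s\ge2$, one at a time, by independent draws from $f$. At each replacement, first shuffle the component with the isolated trees, and then shuffle in all other outputs, which are independent of them. By Lemma \ref{lem:plant}, the replacement costs at most $4s^3K^{s-1}/B$. After the last replacement the outputs are iid.

By Cayley's formula, the expected number of components with $s$ trees is at most
\[
\binom Bss^{s-2}(k^2/n)^{s-1}\le Be^s\lambda^{s-1}/s^2.
\]
Averaging over the subsamples gives $\Delta\le3\lambda+4\sum_{s\ge2}se^s(K\lambda)^{s-1}\le CK\lambda$.
\end{proof}

It remains to treat regression trees. Denote the test points by $\bm x_1,\dots,\bm x_{N_t}$.

\begin{proof}[Proof of Lemma \ref{lem:local}]
For a large constant $C_0$, let $v=C_0(\log n)/k$ and
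\[
G=\Big\{\bm x\in[0,1]^p:\ \min_j\prod_{i=1}^p|x_i-x_{j,i}|\le v\Big\},\qquad\gamma=P(\bm X\in G).
\]
If $v\ge1$, then $G$ is the whole cube and $1\le k\gamma\le C_0\log n$.

Suppose $v<1$, so that $k\ge4$. The set $\{\bm u\in[0,1]^p:\prod_iu_i\le v\}$ has volume $v\sum_{j<p}\log^j(1/v)/j!$, and $G$ contains a slab of volume at least $v/2$. Hence $1\le k\gamma\le C\log^pn$. If an estimation point $\bm X_i\notin G$ shares a leaf with $\bm x_j$, that leaf contains the box spanned by the two points. This box has probability at least $v/\kappa$. Given $\bm X_i$, the number of other estimation points in it is binomial with mean at least $C_0(\log n)/(4\kappa)$. For large $C_0$, a Chernoff bound shows that this number is at most $\ell$ with probability at most $n^{-5}$. A union bound over $i$ and $j$ gives $N_tn^{-4}$.

In both cases take $r=\lceil6k\gamma+4\log_2n\rceil$. A binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. Apply this to $|S_b\cap\Gamma|$ with $u=r$, and to $|\Gamma|$ with $u=rR$.
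\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
\emph{Lower bounds.} A prediction at $\bm x_1$ is one of finitely many averages of responses, so its law has no atoms. Independent copies of it are thus almost surely distinct, and linearly independent over the rationals.

Let $B_0=\lfloor rR\rfloor+1$ and suppose $B\ge B_0$. With probability at least $1-C/n$, the first $B_0$ trees are local and $|\Gamma|<B_0$. Their predictions at $\bm x_1$ then lie in the rational span of fewer than $B_0$ numbers, and are rationally dependent. This proves the lower bound in (i).

For (ii), a tie is certain if $B>n$, so let $B\le n$. Record the index of the observation that tree $b$ uses at $\bm x_1$, or a symbol $\dagger$ if the tree is not local. Given the data, these records are iid. If $|\Gamma|\le rR$, they take at most $2rR$ values. The probability of having no repeat is largest for the uniform law, and so is at most $\exp(-\binom B2/(2rR))$. When all trees are local, a repeat is a tie between predictions. Lemma \ref{lem:local} now gives (ii).

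\emph{Upper bounds.} We may assume $Bk\le n$ and $R\ge2r+8\log n$, as the bounds are otherwise trivial. Put $A=2\kappa\log n$, and replace every response outside $[-A,A]$ with an independent uniform draw from that interval. Since $P(|Y|>A)\le\kappa n^{-2}$, this changes both the joint law and the product law by at most $C/n$. The responses now lie in $[-A,A]$ and have conditional density at most $\kappa+1$. Next replace the output of each tree that is not local with $\dagger$. By Lemma \ref{lem:local}, this also costs at most $C/n$. Write $r_b=|S_b\cap\Gamma|$. We pass to the product law in three steps.

\emph{Step 1: observations outside $\Gamma$.} Condition on $\Gamma$, on the observations in $\Gamma$, and on all the sets $S_b\cap\Gamma$. The other $n'=n-|\Gamma|$ observations are iid. The sets $S_b\setminus\Gamma$ are independent uniform subsets of them, of sizes $k_b=k-r_b$. At each test point, a local tree averages at most $\ell$ of at most $r$ known responses. Its output therefore takes at most
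\[
M=1+(r+1)^{\ell N_t}
\]
values, counting $\dagger$. Lemma \ref{lem:kl} bounds the cost of giving each tree its own fresh observations outside $G$. Given $\Gamma$ alone, the $k_b$ are independent with mean $kn'/n$. By the inequalities of Pinsker and Jensen, the average cost is at most $\rho\sqrt M$. There is nothing to replace when $n'=0$.

After this step, tree $b$ applies a learner $h_{r_b}$ to the observations in $S_b\cap\Gamma$. The learner $h_j$ takes $j$ observations from $G$, adds $k-j$ fresh ones from outside $G$, and returns the predictions or $\dagger$. Set $h_j=\dagger$ if $j>r$ or if the value $j$ cannot occur. Let $\mu_j$ be the law of its output when its inputs are iid copies of $Z$ conditioned on $\bm X\in G$.

\emph{Step 2: observations in $\Gamma$.} Since $\E|\Gamma|\ge R$, we have $|\Gamma|\ge R/2\ge r$ except with probability $e^{-R/8}\le1/n$. Condition on such a $\Gamma$ and on $(r_b)_b$. The sets $S_b\cap\Gamma$ are then independent and uniform, with the given sizes. We compare the outputs with $\bigotimes_b\mu_{r_b}$. Only trees with $r_b\le r$ matter, so the argument for \eqref{birthday} bounds the distance by $B^2r^2/R$. We use this bound for (i).

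For (iii), define a learner $h$ with $r$ inputs. It draws a type $j$ uniformly from $\{0,\dots,r\}$, applies $h_j$ to $j$ of its inputs chosen at random, and reports both the type and the output. We check that $h$ satisfies the hypothesis of Proposition \ref{prop:dom}.

For a partition $\mathcal P$ of the test points, let $\nu_{\mathcal P}$ be the law of a vector that is constant on each block, with independent uniform values in $[-A,A]$. Fix an assignment of a set of between $2$ and $\ell$ input positions to each test point, with any two sets equal or disjoint. Let $\mathcal P$ group the test points that receive the same set. Now condition on one input. Each set contains another input, so the average of its responses has density at most $\ell(\kappa+1)$. Averages over disjoint sets are independent. For this fixed assignment, the vector of averages thus has law at most $(2A\ell(\kappa+1))^{N_t}\nu_{\mathcal P}$.

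However the splits are chosen, the output of $h_j$ is either $\dagger$ or the vector of averages for one of at most $M$ assignments. Take $\nu$ to be the product of the uniform law on types and the uniform mixture of $\delta_\dagger$ and the $\nu_{\mathcal P}$. A union bound over assignments gives the hypothesis of Proposition \ref{prop:dom} with $K\le CMA^{N_t}\le C\log^Cn$.

Run $h$ on $Bw$ independent $r$-subsets of $\Gamma$, in $B$ blocks of length $w=\lceil2(r+1)\log n\rceil$. From block $b$ keep the first output of type $r_b$, or keep $\dagger$ if $r_b>r$. A required type is missing with probability at most $Be^{-w/(r+1)}\le1/n$. Given that none is missing, the kept outputs have the law reached in Step 1. If the runs of $h$ use fresh data, they instead have law $\bigotimes_b\mu_{r_b}$. By Proposition \ref{prop:dom}, the distance between these two laws is at most
\[
CKBwr^2/|\Gamma|+2/n\le C\rho\log^Cn.
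\]

\emph{Step 3: the counts.} We have reached the mixture $\E\bigotimes_b\mu_{r_b}$. It depends only on the law of the variables $\min\{r_b,r+1\}$, which are the outputs of a learner with $r+2$ values. By Lemma \ref{lem:kl}, making them independent costs at most $\rho\sqrt{r+2}$. The mixture then becomes $(\E\mu_{r_1})^{\otimes B}$, which is the required product law. Adding the costs, and using $1/n\le\rho$, proves both upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Let $\tilde{\bm X}$ be the redrawn covariate vector. The rows $(\bm X_i,\tilde{\bm X}_i,Y_i)$ are iid, and the density of $Y$ given both covariate vectors is at most $\kappa$. Under the null hypothesis, $(\tilde{\bm X},Y)$ has the law of $(\bm X,Y)$.

Apply the preceding proof to all $2B$ trees, with $\Gamma$ the set of rows in which either covariate vector lies in $G$. This at most doubles $\gamma$, so Lemma \ref{lem:local} holds with $r$ doubled. Step 1 is unchanged, because Lemma \ref{lem:kl} allows different learners. In Step 2, let the type also specify the forest, and double $w$. Step 3 is unchanged. The $2B$ prediction vectors are therefore within $C\rho\log^Cn$ of the product of their marginals. These marginals are equal, and a permutation p-value computed from iid vectors satisfies $P(\tilde p\le\alpha)\le\alpha$.
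\end{proof}

\end{document}
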